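# A SHORT PROOF OF THE EADES–LIN–SMYTH BOUND FOR THE FEEDBACK ARC SET PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $G$ be a directed graph with $n$ vertices and $m$ arcs, without loops, parallel arcs or 2-cycles. A *feedback arc set* (*FAS*) of $G$ is a set of arcs whose reversal leaves no directed cycle. Eades, Lin and Smyth showed that, when $G$ is connected and $n\ge 2$, their linear-time greedy Algorithm GR finds a FAS of at most $m/2-n/6$ arcs. We give a short proof of this theorem, valid for every way of breaking ties. It examines a single step of the algorithm, using as a potential the number of nonisolated vertices, increased by one if some vertex has unequal indegree and outdegree. The same device gives the bound $m/2-\tau/4$, where $\tau$ is the vertex cover number, and with it their bound for tournaments.

## 1 INTRODUCTION

Throughout, a *digraph* has no loops, parallel arcs or 2-cycles. The search for a smallest FAS goes back to Slater's work on paired comparisons [S61], and the problem is NP-hard [K72]. Much attention has therefore been given to the amount by which the easy bound $m/2$ can be improved.

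Poljak and Turzík [PT86] showed that a connected digraph has a FAS of at most $m/2-(n-1)/4$ arcs. Berger and Shor [BS90] obtained $m/2-\Omega(m/\sqrt{\Delta})$, where $\Delta$ is the maximum degree, and Zhou [Z26] has recently determined the best constant in that estimate. These results concern other procedures and do not bound the output of Algorithm GR, a deterministic linear-time heuristic which has become standard in graph drawing [DETT99]. For that algorithm, Eades, Lin and Smyth [ELS93] proved the guarantee

$$m/2-n/6$$

on connected digraphs with $n\ge2$.

Their proof is the closest earlier work, and the only one known to us. It divides the vertices into five classes according to the circumstances of their removal, and keeps a vertex count and an arc count for each class. One inequality comes from tracing each isolated vertex back to the removal of a sink. Another comes from determining which classes can follow a vertex with equal, positive indegree and outdegree. These are then combined with an estimate of the size of the FAS.

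The proof in Section 2 replaces the classes, the counts and both comparisons between steps by one inequality about a single removal. We keep two observations from [ELS93]: a removal made in the absence of sinks and sources isolates no vertex, and if all indegrees equal the corresponding outdegrees, such a removal destroys that balance. Our contribution is a potential, in the usual sense of amortized analysis [T85], under which these observations finish the proof at once.

Section 2 also recovers the other two theorems of [ELS93], on tournaments and on running time. Section 3 comments on the hypotheses and on the constant $1/6$.

## 2 THE ANALYSIS OF ALGORITHM GR

Given a left-to-right ordering $s$ of the vertices of $G$, let $R(s)$ be the set of arcs that point left. Reversing them makes all arcs point right, so $R(s)$ is a FAS.

For a vertex $u$ of a digraph $H$, write $d^+(u)$ and $d^-(u)$ for its outdegree and indegree in $H$, and put $d(u)=d^+(u)+d^-(u)$ and $\delta(u)=d^+(u)-d^-(u)$. The values of $\delta$ sum to zero, and we call $H$ *balanced* if they all vanish. A *sink* has $d^+(u)=0$ and a *source* has $d^-(u)=0$. An isolated vertex is both.

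Algorithm GR starts with $H=G$ and a row $s$ of $n$ vacant positions. It repeats the following until $H$ is empty.

1. While $H$ has a sink, remove one and put it in the rightmost vacant position.
2. While $H$ has a source, remove one and put it in the leftmost vacant position.
3. If $H$ is nonempty, remove a vertex of maximum $\delta$ and put it in the leftmost vacant position.

Removing a source changes no other outdegree, so line 2 creates no sink. Hence every removal of a vertex $u$ from the current digraph $H$ is of one of two kinds:

**(a)** $u$ is a sink or a source of $H$;

**(b)** $H$ has no sink or source, and $u$ maximizes $\delta$, so that $\delta(u)\ge0$.

Call $g=|\delta(u)|$, computed in $H$, the *gain* of the removal, and let $\sigma$ be the sum of all the gains. The vertices of $H-u$ all end up on one side of $u$. In both (a) and (b), that side is such that exactly $\min\{d^+(u),d^-(u)\}=(d(u)-g)/2$ of the $d(u)$ arcs removed with $u$ point left. Since each arc is removed once,

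$$|R(s)|=m/2-\sigma/2. \tag{2.1}$$

This is the familiar accounting for vertex removal algorithms; compare [BS90] and [Z26, Lemma 2].

**Theorem 2.1** [ELS93] If $G$ has no isolated vertex, in particular if $G$ is connected and $n\ge2$, then every run of Algorithm GR gives $|R(s)|\le m/2-n/6$.

**Proof** Let $\varepsilon(H)$ be $0$ if $H$ is balanced and $1$ otherwise, and put

$$\Phi(H)=(\text{number of nonisolated vertices of }H)+\varepsilon(H).$$

During the run, $\Phi$ goes from at least $n$ to $0$. We show that *a removal of gain $g$ lowers $\Phi$ by at most $3g$*. Then $3\sigma\ge n$, and (2.1) gives the theorem.

In case (a), $u$ has exactly $g$ neighbours. If $g=0$, then $\Phi$ does not change. Otherwise $\Phi$ loses at most $1$ for $u$, $g$ for its neighbours and $1$ for $\varepsilon$, and $g+2\le3g$.

In case (b), every vertex has an in-neighbour and an out-neighbour, and these are distinct. So no vertex becomes isolated, and the first term of $\Phi$ falls by exactly $1$. If $g\ge1$, then $\Phi$ falls by at most $2\le 3g$. If $g=0$, the values of $\delta$ have maximum zero and sum zero, so $H$ is balanced. But $H-u$ is not, since an out-neighbour of $u$ now has $\delta=1$. Thus $\varepsilon$ rises by $1$, and $\Phi$ does not change. $\square$

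The tournament bound, proved in [ELS93] by a separate summation, follows on changing the first term of the potential. Let $\tau(H)$ be the least number of vertices that meet every arc of $H$.

**Theorem 2.2** For every digraph $G$, every run of Algorithm GR gives $|R(s)|\le m/2-\tau(G)/4$. If $G$ is a tournament, then $|R(s)|\le m/2-\lfloor n/2\rfloor/2$.

**Proof** Removing a vertex lowers $\tau$ by at most $1$. So a removal of gain $g\ge1$ lowers $\tau+\varepsilon$ by at most $2\le2g$. A removal of gain $0$ either deletes an isolated vertex, changing neither term, or is of kind (b) and raises $\varepsilon$, as above. In neither event does $\tau+\varepsilon$ fall. Hence $2\sigma\ge\tau(G)$. For a tournament, $\tau(G)=n-1$, and since $\sigma$ is an integer, $\sigma\ge\lfloor n/2\rfloor$. Both bounds now follow from (2.1). $\square$

For completeness we turn to the running time, using the bins of [ELS93]. Keep the sinks in one doubly linked list and the remaining sources in another. Keep every other vertex in a doubly linked bin indexed by its value of $\delta$. With adjacency lists and degree counters, this structure takes $O(m+n)$ time and space to build. Each removed arc moves its surviving end to an adjacent bin or to one of the two lists, in constant time. No vertex returns from those lists to a bin.

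To carry out line 3, maintain a pointer at or above the highest occupied bin. Raise it when a vertex moves above it, and lower it to an occupied bin when line 3 is reached. It rises by at most one for each removed arc and ranges over fewer than $2n$ bins, so it moves $O(m+n)$ times in all. As $n\le2m$ in the absence of isolated vertices, this establishes the following.

**Theorem 2.3** [ELS93] On digraphs without isolated vertices, $O(m)$ time and space suffice to run Algorithm GR.

## 3 REMARKS

The proof of Theorem 2.1 uses only the description (a), (b) of a single removal. It therefore also covers variants of Algorithm GR that take sinks and sources in any order. Neither restriction on $G$ can be dropped, since the bound fails for a 2-cycle and for a single vertex. The statement in [ELS93] likewise sets aside the case $n\le1$.

As noted in [ELS93], the directed triangle attains the bound. The constant $1/6$ cannot be improved for large connected digraphs either, however ties are broken. For $k\ge1$, take $2k+2$ disjoint directed triangles and a new vertex $z$. Join $z$ to each triangle by one arc, with $k+2$ of these arcs leaving $z$ and $k$ entering it. Then $n=6k+7$, there is no sink or source, and $z$ is the only vertex with $\delta\ge2$. Algorithm GR must remove $z$ first, with gain $2$, after which each triangle contributes a total gain of $1$. Thus $\sigma=2k+4$, and

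$$|R(s)|=m/2-(n+5)/6.$$

In particular, for $k\ge2$ the output is larger than the Poljak–Turzík bound.
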